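\documentclass[a4paper,envcountsect,envcountsame,fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tletr}{\mathtt{letrec}}
\newcommand{\tin}{\mathtt{in}}
\newcommand{\LRL}{\mathit{LRL}}
\newcommand{\LRLX}{\mathit{LRLX}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\Fix}{\mathit{Fix}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\id}{\mathit{id}}
\newcommand{\fresh}{\mathbin{\#}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\cert}{\textsc{LetrecCertify}}
\newcommand{\letrecunify}{\textsc{LetrecUnify}}

\title{Nominal Unification with Recursive Let\\ by Short Derivations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Schmidt-Schau{\ss}, Kutsia, Levy and Villaret proved that nominal unification
of higher-order expressions with recursive let has a sound and complete
nondeterministic polynomial-time algorithm. Its runs yield a complete set of at
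most exponentially many unifiers of polynomial size, each a dag-compressed
substitution with freshness and fixpoint constraints. We give a simpler proof
using a different algorithm, which guesses a substitution and a short derivation
of the input equations. The proof needs no termination measure and no algorithm
for permutation groups.
\end{abstract}
Keywords: Nominal unification, recursive let, fixpoint constraints, equational
derivations, NP-completeness

\section{Introduction}

A unification problem asks for instances of variables under which given pairs of
expressions become equal. In nominal unification \cite{UPG04} the expressions
contain binders and are compared up to $\alpha$-equivalence, with renamings
expressed by permutations of atoms. Solvability can be decided in polynomial
time \cite{CF08,LV10}.

Reasoning about call-by-need programs also calls for a recursive let, whose
bindings are unordered. An expression can then be invariant under a permutation
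that moves its free atoms, so a fixpoint equation $X\doteq\pi\cdot X$ no longer
amounts to a set of freshness constraints. Commutative function symbols have the
same effect \cite{ACFN17}. Calculi that take fixpoint constraints as primitive
are developed in \cite{AFN20,CFN25}.

Schmidt-Schau{\ss}, Kutsia, Levy and Villaret \cite{SKLV16} showed that nominal
letrec unification is nevertheless in NP. Their algorithm \letrecunify\ flattens
the input and transforms it by rules, whose termination is shown with a
six-component lexicographic measure. One rule pushes fixpoint equations into
subexpressions and can double their number at each level. Redundant equations
are therefore deleted by means of the polynomial-time membership test for
permutation groups \cite{FHL80}. A bound on subgroup chains limits the equations
that remain, and a further count limits the auxiliary variables. The journal
version with Kutz \cite{SKLVK22} also rests on shifting fixpoint equations and
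pruning them by group computations.

Our algorithm \cert\ guesses a substitution built from permuted subexpressions
of the input, together with a derivation of the input equations by five
evidently sound rules. The only real issue is whether short derivations exist.
To show that they do, we start from a solution and consider all equations
between permuted subexpressions that it satisfies. Polynomially many of these
imply each of the others in a few steps (Lemma~\ref{lem:basis}), and we derive
those few in order of height. The selection is made only in the completeness
proof, where the solution is given. The algorithm never has to compute it, and
this is what removes the group algorithm and the analysis of intermediate states.

Several ideas are borrowed. The language, the form of unifiers, and the handling
of binders and freshness follow \cite{UPG04,SKLV16,SKLVK22}.
Lemma~\ref{lem:basis} adapts Sims' choice of coset representatives along a
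stabilizer chain \cite{Sims70}, which also underlies \cite{FHL80}. We need only
the existence of the representatives, and we prove the lemma in full. Babai and
Szemer\'edi \cite{BS84} certify group membership by short derivations with
sharing. Reading off a substitution from classes of subterms is familiar from
first-order unification \cite{PW78}, and Rusinowitch and Turuani \cite{RT03}
guess such a substitution along with a derivation to place protocol insecurity
in NP.

\emph{Results}: \cert\ is sound and complete (Theorem~\ref{thm:correct}). It
runs in nondeterministic polynomial time, and its collecting variant returns at
most exponentially many dag-compressed unifiers, each of polynomial size
(Theorem~\ref{thm:complexity}). These are the guarantees of
\cite[Theorems~4.1 and~4.2]{SKLV16}, for the same inputs and the same kind of
unifiers. We obtain them for our algorithm and do not reanalyse the rules of
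\letrecunify. A short hardness proof then gives NP-completeness
(Theorem~\ref{thm:npc}).

\section{The Ground Language of Expressions}

Fix an infinite set of atoms $a,b,c,\ldots$ and a set of function symbols $f$
with arities, including constructors for tuples. The ground language $\LRL$ of
\cite{SKLV16} is
\[
 e ::= a \mid \lambda a.e \mid (f~e_1\ldots e_{\mathit{ar}(f)}) \mid
       (\tletr~b_1.e_1;\ldots;b_k.e_k~\tin~e_0).
\]
In a letrec the atoms $b_1,\ldots,b_k$ are distinct and are bound in all of
$e_0,\ldots,e_k$. We write $\FA(e)$ for the set of free atoms of $e$, and
$a\fresh e$ for $a\notin\FA(e)$. The \emph{height} of $e$ is the height of its
syntax tree.

A permutation $\pi$ is a bijection of the atoms for which
$\dom(\pi)=\{a\mid\pi(a)\ne a\}$ is finite. The swapping of $a$ and $b$ is
$(a~b)$. The expression $\pi\cdot e$ is obtained by applying $\pi$ to every atom
in $e$, including binders. It has the same height as $e$.

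\begin{definition}\label{def:alpha}
The relation $\sim$ is the least relation on $\LRL$ such that:
\begin{itemize}
\item $a\sim a$;
\item $(f~e_1\ldots e_k)\sim(f~e_1'\ldots e_k')$ if $e_i\sim e_i'$ for all $i$;
\item $\lambda a.e\sim\lambda a.e'$ if $e\sim e'$;
\item $\lambda a.e\sim\lambda b.e'$ if $a\ne b$, $a\fresh e'$ and
      $e\sim(a~b)\cdot e'$;
\item $(\tletr~b_1.e_1;\ldots;b_k.e_k~\tin~e_0)\sim
       (\tletr~c_1.e_1';\ldots;c_k.e_k'~\tin~e_0')$ if, for some ordering
      $i_1,\ldots,i_k$ of $1,\ldots,k$,
      \[
       \lambda b_1\ldots\lambda b_k.(e_1,\ldots,e_k,e_0)\sim
       \lambda c_{i_1}\ldots\lambda c_{i_k}.(e'_{i_1},\ldots,e'_{i_k},e_0').
      \]
\end{itemize}
\end{definition}

This is equality up to renaming bound atoms and reordering bindings. We use only
its basic properties:
\begin{description}
\item[(A1)] $\sim$ is a congruence, and reordering bindings gives an equivalent
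            expression.
\item[(A2)] If $e\sim e'$, then $\pi\cdot e\sim\pi\cdot e'$.
\item[(A3)] Equivalent expressions have the same free atoms and the same height.
\item[(A4)] If $\pi$ moves no free atom of $e$, then $\pi\cdot e\sim e$, since
            only bound atoms are renamed.
\end{description}
Let $\Fix(\pi)=\{e\mid\pi\cdot e\sim e\}$. As observed in \cite{SKLV16}, the
converse of (A4) fails: for a constant $0$, the expression
$(\tletr~c.a;d.b~\tin~0)$ is in $\Fix((a~b))$.

\section{A Nominal Letrec Unification Algorithm}

The language $\LRLX$ extends the grammar by \emph{suspensions} $\pi\cdot X$,
where $X$ is a variable. We identify $X$ with $\id\cdot X$ and put
$\pi\cdot(\pi'\cdot X)=(\pi\pi')\cdot X$. Permutations are stored as tables, so
$\pi\cdot(\pi'\cdot e)$ and $(\pi\pi')\cdot e$ are always the same expression.
Substitutions may capture atoms, and they commute with permutations:
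$(\pi\cdot e)\mu=\pi\cdot(e\mu)$.

\begin{definition}
A \emph{unification problem} $(\Gamma,\nabla)$ consists of a finite set $\Gamma$
of equations $s\doteq t$ and a finite set $\nabla$ of freshness constraints
$a\fresh e$, over $\LRLX$. A ground substitution $\mu$ \emph{satisfies}
$s\doteq t$ if $s\mu\sim t\mu$, it satisfies $a\fresh e$ if $a\fresh e\mu$, and
it satisfies a \emph{fixpoint constraint} $X\in\Fix(\pi)$ if
$X\mu\in\Fix(\pi)$. It is a \emph{solution} if it satisfies all of $\Gamma$ and
$\nabla$.
\end{definition}

Equations are unordered, and ground substitutions are defined on all variables
of the problem. A \emph{dag-compressed substitution} $\sigma$ is a list of
assignments $X_1\mapsto t_1,\ldots,X_k\mapsto t_k$ to distinct variables, where
$t_i$ contains none of $X_1,\ldots,X_i$. The assignments are applied from left
to right, so $X_i\sigma=t_i\sigma$. We write
$\dom(\sigma)=\{X_1,\ldots,X_k\}$.

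\begin{definition}\label{def:unifier}
Let $\sigma$ be a dag-compressed substitution, $\nabla'$ a set of constraints
$a\fresh X$, and $\calX$ a set of fixpoint constraints, all on variables outside
$\dom(\sigma)$. The triple $(\sigma,\nabla',\calX)$ is a \emph{unifier} of
$(\Gamma,\nabla)$ if some ground $\rho$ satisfies $\nabla'\cup\calX$, and
$\sigma\rho$ is a solution for every such $\rho$. It \emph{covers} a solution
$\mu$ if, for one such $\rho$, we have $X\sigma\rho\sim X\mu$ for all variables
$X$ of the problem. A set of unifiers is \emph{complete} if every solution is
covered by one of them.
\end{definition}

These are unifiers in the sense of \cite{SKLV16}, with the freshness constraints
fully simplified.

From now on fix an input $(\Gamma,\nabla)$ of size $n\ge1$, counting all
symbols, also those in permutations. We use the following notation.
\begin{itemize}
\item $A=\{a_1,\ldots,a_m\}$ is the set of atoms of the input (add one if there
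      is none), and $G$ is the group of permutations $\pi$ with
      $\dom(\pi)\subseteq A$.
\item $S$ consists of the variables of the input and of its subexpressions that
      are not suspensions.
\item $U=\{\pi\cdot s\mid\pi\in G,\ s\in S\}$. A \emph{$U$-equation} is an
      equation with both sides in $U$.
\end{itemize}
Then $m,|S|,|\Gamma|\le n$. The set $U$ contains the expressions of the input
and is closed under subexpressions and under $G$. It may be exponentially large,
but each member has polynomial size.

An expression that is not a suspension is written $h[e_1,\ldots,e_k]$, with
\emph{head} $h$ and \emph{arguments} $e_i$. The head is an atom (then $k=0$), a
function symbol, $\lambda a$, or $\tletr$ with its list of binders. The
arguments of a letrec are the right-hand sides of its bindings, followed by its
body.

\begin{definition}\label{def:dec}
Let $s=h[s_1,\ldots,s_k]$ and $t$ be members of $U$ that are not suspensions.
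Suppose that $\pi\in G$ and that $\pi\cdot t$, possibly after reordering its
outermost bindings, is $h[t_1,\ldots,t_k]$ with the same head $h$. Then
\[
 \{s_1\doteq t_1,\ldots,s_k\doteq t_k\}\ \cup\ \{a\fresh t\mid a\in\dom(\pi)\}
\]
is a \emph{decomposition} of $s\doteq t$.
\end{definition}

A decomposition contains at most $n$ equations, and they are $U$-equations. The
next two lemmas are the usual facts about binders and freshness.

\begin{lemma}\label{lem:dec}
Let $s,t\in U$ not be suspensions. A ground substitution $\mu$ satisfies
$s\doteq t$ iff it satisfies some decomposition of $s\doteq t$.
\end{lemma}
\begin{proof}
If $\mu$ satisfies a decomposition, then $s\mu\sim\pi\cdot t\mu\sim t\mu$ by
(A1) and (A4).

Conversely, let $s\mu\sim t\mu$. For atoms and function applications take
$\pi=\id$. Otherwise Definition~\ref{def:alpha} gives, after reordering the
bindings of $t$ if necessary,
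\[
 \lambda b_1\ldots\lambda b_j.u\ \sim\ \lambda c_1\ldots\lambda c_j.v .
\]
Here the $b_i$ and $c_i$ are the binders in the heads of $s$ and $t$, and $u,v$
are the instantiated bodies (for $\lambda$) or argument tuples (for $\tletr$).
Extend $c_i\mapsto b_i$ to a permutation $\pi\in G$ that moves only atoms among
the $b_i$ and $c_i$. By (A3), both displayed expressions have the free atoms of
$t\mu$, so no $b_i$ and no $c_i$ is free in $t\mu$. Hence the freshness
constraints hold, and by (A4) the right-hand side is equivalent to
$\lambda b_1\ldots\lambda b_j.\pi\cdot v$. Removing the common binders gives
$u\sim\pi\cdot v$, so the equations hold too. \qed
\end{proof}

\begin{lemma}\label{lem:fresh}
Let $\sigma$ be a dag-compressed substitution assigning members of $U$ to input
variables, and let $\Delta$ be a set of constraints $a\fresh t$ with $a\in A$,
$t\in U$. In polynomial time one can either detect that no ground instance
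$\sigma\rho$ satisfies $\Delta$, or compute a set $\nabla'$ of constraints
$a\fresh X$, with $a\in A$ and $X\notin\dom(\sigma)$, such that $\sigma\rho$
satisfies $\Delta$ iff $\rho$ satisfies $\nabla'$.
\end{lemma}
\begin{proof}
Simplify according to the definition of $\FA$. Fail on $a\fresh a$. Delete
$a\fresh h[e_1,\ldots,e_k]$ if $h$ binds $a$, and in the remaining cases replace
it by $a\fresh e_1,\ldots,a\fresh e_k$. On reaching a suspension, replace
$a\fresh\pi\cdot X$ by $\pi^{-1}(a)\fresh X$. Then apply the assignments of
$\sigma$ one at a time, simplifying after each. There are at most $n$
assignments, and each simplification leaves at most $mn$ distinct
constraints. \qed
\end{proof}

\subsection{Rules of the Algorithm \cert}

A \emph{derivation} over $\sigma$ is a sequence of $U$-equations, called
\emph{lines}, each obtained from earlier lines by one of the rules below, where
$\pi,\pi'\in G$. A line may be used any number of times. Two of the rules
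\emph{assume} constraints.

\begin{flushleft}
(Asg)~$\dfrac{}{X\doteq t}$\quad if $X\mapsto t$ is an assignment of $\sigma$.
\\[3mm]
(Fix)~$\dfrac{}{\pi\cdot X\doteq\pi'\cdot X}$\quad if $X\notin\dom(\sigma)$,
assuming $X\in\Fix(\pi^{-1}\pi')$.
\\[3mm]
(Perm)~$\dfrac{s\doteq t}{\pi\cdot s\doteq\pi\cdot t}$\qquad\qquad
(Trans)~$\dfrac{s\doteq t\qquad t\doteq u}{s\doteq u}$
\\[3mm]
(Dec)~$\dfrac{s_1\doteq t_1\quad\cdots\quad s_k\doteq t_k}{s\doteq t}$\quad
\begin{minipage}{0.55\textwidth}
if the premises are the equations of a decomposition of $s\doteq t$, assuming
the freshness constraints of that decomposition.
\end{minipage}
\end{flushleft}

\begin{definition}
The algorithm \cert\ has three steps.
\begin{enumerate}
\item Guess a dag-compressed substitution $\sigma$ that assigns members of $U$
      to some input variables, and a derivation over $\sigma$ that has at most
      $10n^6$ lines and contains every equation of $\Gamma$. Fail if the guess
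      is not of this form.
\item Let $\Delta$ consist of $\nabla$ and the assumed freshness constraints.
      Compute $\nabla'$ by Lemma~\ref{lem:fresh}, and fail if that computation
      fails.
\item Output $(\sigma,\nabla',\calX)$, where $\calX$ is the set of assumed
      fixpoint constraints.
\end{enumerate}
The \emph{decision variant} makes one guess and accepts if it reaches Step~3.
The \emph{collecting variant} tries all guesses and returns all outputs.
\end{definition}

\begin{example}
Let $t=(\tletr~c.Y;d.Z~\tin~0)$,
$\Gamma=\{X\doteq t,\ X\doteq(a~b)\cdot X\}$ and $\nabla=\emptyset$. Put
$\kappa=(a~b)(c~d)$ and guess $\sigma=(X\mapsto t,\ Z\mapsto\kappa\cdot Y)$.
We get $Z\doteq\kappa\cdot Y$ by (Asg), $Y\doteq\kappa\cdot Z$ by (Perm), and
$0\doteq0$ by (Dec). From these, (Dec) gives $t\doteq(a~b)\cdot t$, using
$(c~d)$ and exchanging the bindings. The assumed freshness constraints vanish
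because $c$ and $d$ are bound. Now (Asg), (Perm) and two uses of (Trans) yield
$\Gamma$, and the output is $(\sigma,\emptyset,\emptyset)$.
\end{example}

\section{Soundness, Completeness, and Complexity of \cert}

\begin{theorem}\label{thm:complexity}
Every run of \cert\ takes polynomial time. The collecting variant returns at
most $2^{n^{O(1)}}$ triples, each of polynomial size in dag-compressed form.
\end{theorem}
\begin{proof}
A guess consists of at most $n$ assignments and $10n^6$ lines. Each line comes
with its rule, its premises, and the permutation and reordering used. Members of
$U$ have polynomial size, so the guess has polynomially many bits. Checking a
line only involves applying permutations, reordering bindings as indicated, and
comparing expressions syntactically. Step~2 is polynomial by
Lemma~\ref{lem:fresh}. Each guess yields at most one output. \qed
\end{proof}

Given a ground substitution $\mu$, call a $U$-equation $s\doteq t$ \emph{true}
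if $\mu$ satisfies it. Its \emph{height} is then the common height of $s\mu$ and
$t\mu$. By (A1) and (A2), the rules (Perm) and (Trans) preserve truth.

\begin{lemma}\label{lem:basis}
For every ground substitution $\mu$ there is a set $B$ of at most $n^2m^2$ true
$U$-equations such that every true $U$-equation follows from members of $B$ of
the same height by at most $2m$ uses of {\rm(Perm)} and {\rm(Trans)}.
\end{lemma}
\begin{proof}
For $s,t\in S$, $1\le i\le m$ and $b\in A$, consider the true equations
$s\doteq\tau\cdot t$ where $\tau\in G$ fixes $a_1,\ldots,a_{i-1}$ and maps $a_i$
to $b$. If there are any, put one of them into $B$. Thus $|B|\le n^2m^2$.

We show by downward induction on $i$ that a true equation $s\doteq\pi\cdot t$,
where $s,t\in S$ and $\pi\in G$ fixes $a_1,\ldots,a_{i-1}$, follows from $B$ in
at most $2(m-i)$ steps. Let $s\doteq\tau\cdot t$ be the member of $B$ chosen for
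$(s,t,i,\pi(a_i))$. If $i=m$, then $\tau=\pi$ and we are done. Otherwise
\[
 t\doteq\tau^{-1}\pi\cdot t
\]
is true, and $\tau^{-1}\pi$ fixes $a_1,\ldots,a_i$, so the induction hypothesis
applies to this equation. From it (Perm) gives $\tau\cdot t\doteq\pi\cdot t$,
and (Trans) gives $s\doteq\pi\cdot t$. All equations used have the height of
$t\mu$.

Every true $U$-equation follows from the case $i=1$ by one more use of
(Perm). \qed
\end{proof}

\begin{theorem}\label{thm:correct}
\cert\ is sound and complete: every output is a unifier of $(\Gamma,\nabla)$,
and every solution is covered by some output.
\end{theorem}
\begin{proof}
\emph{Soundness.} Let $(\sigma,\nabla',\calX)$ be an output. Its constraints
mention only atoms of $A$, so mapping all variables to an atom outside $A$
satisfies them. Now let $\rho$ be any ground substitution satisfying
$\nabla'\cup\calX$. By Lemma~\ref{lem:fresh}, $\sigma\rho$ satisfies $\Delta$,
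and hence $\nabla$. By induction it satisfies every line. For (Asg) this holds
because $X\sigma=t\sigma$, and for (Fix) because $X\sigma=X$ and $\rho$
satisfies $\calX$. For (Perm) and (Trans) use (A1) and (A2), and for (Dec) use
Lemma~\ref{lem:dec}. So $\sigma\rho$ satisfies $\Gamma$.

\medskip\noindent
\emph{Completeness.} Let $\mu$ be a solution. We construct a guess whose output
covers $\mu$.

\smallskip\noindent
\emph{The substitution.} Put $s,t\in S$ in the same class if
$s\doteq\pi\cdot t$ is true for some $\pi\in G$. This is an equivalence
relation, since $G$ is a group. Choose a representative of each class, taking a
non-variable whenever the class has one. For each variable $X\in S$ that is not
a representative, choose a true equation $X\doteq\pi\cdot r$, where $r$
represents its class, and assign $X\mapsto\pi\cdot r$.

List the assignments by non-increasing height of $X\mu$. If $r$ is a variable,
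it has no assignment. Otherwise $Y\mu$ has smaller height than $X\mu$ for each
variable $Y$ of $r$. The list is therefore a dag-compressed substitution
$\sigma$. Each assignment is a true equation, so applying it to an expression
does not change the $\mu$-instance up to $\sim$. Hence
\begin{equation}\label{eq:cover}
 e\sigma\mu\sim e\mu\qquad\text{for all } e\in U.
\end{equation}

\smallskip\noindent
\emph{The derivation.} Start with the lines given by (Asg). Next derive the
members of the set $B$ of Lemma~\ref{lem:basis} in order of non-decreasing
height, as follows. Let $u\doteq v$ be the next one. If a side is a suspension
$\pi\cdot X$ and $X\mapsto t$ is an assignment, replace that side by
$\pi\cdot t$. Doing this once on each side gives a true equation $u'\doteq v'$,
from which $u\doteq v$ follows by at most four uses of (Perm) and (Trans).

As $u\doteq v$ is true, $u$ and $v$ are permuted members of a single class. Let
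$r$ be its representative.
\begin{itemize}
\item If $r$ is a variable, the class contains only variables. Then $u'$ and
      $v'$ are suspensions of $r\notin\dom(\sigma)$, and (Fix) gives
      $u'\doteq v'$.
\item Otherwise neither $u'$ nor $v'$ is a suspension. By Lemma~\ref{lem:dec},
      $\mu$ satisfies a decomposition of $u'\doteq v'$. Its at most $n$
      equations are true and have smaller height. By Lemma~\ref{lem:basis}, each
      follows in at most $2m$ steps from members of $B$ that are already
      derived. Then (Dec) gives $u'\doteq v'$.
\end{itemize}
In both cases $\mu$ satisfies the constraints assumed. Finally, the equations of
$\Gamma$ are true, so each follows from $B$ in at most $2m$ steps. The number of
lines is at most
\[
 n+n^2m^2(2mn+5)+2mn\ \le\ 10n^6 .
\]

\smallskip\noindent
\emph{The output.} We have seen that $\mu$ satisfies $\Delta$ and $\calX$. By
(\ref{eq:cover}) and (A3), $\sigma\mu$ satisfies $\Delta$ too. So Step~2
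succeeds and $\mu$ satisfies $\nabla'$, by Lemma~\ref{lem:fresh}. By
(\ref{eq:cover}), the output covers $\mu$, with $\rho=\mu$. \qed
\end{proof}

\begin{theorem}\label{thm:np}
Solvability of nominal letrec unification problems is in NP.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:correct}, the decision variant has an accepting run iff
there is a solution. Theorem~\ref{thm:complexity} bounds its running time. \qed
\end{proof}

\section{Hardness of Nominal Letrec Matching and Unification}

Matching is the special case in which one side of each equation is ground. The
following lower bound is from \cite{SKLV16}, and the proof is a variant of the
encoding of Hamiltonian cycles given there.

\begin{theorem}\label{thm:hard}
Nominal letrec matching is NP-hard, even for one equation between two letrec
expressions that contain no further letrec.
\end{theorem}
\begin{proof}
We reduce from the NP-complete problem of deciding whether a directed graph has
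a Hamiltonian cycle \cite{Karp72}. Regard the vertices $c_1,\ldots,c_k$ as
atoms, and let the edges be $(u_1,v_1),\ldots,(u_l,v_l)$. We may assume
$l\ge k\ge2$. With new atoms $b_1,\ldots,b_l,d$ and the bindings
$\mathit{env}=c_1.c_1;\ldots;c_k.c_k$, put
\begin{align*}
 t={}&\tletr~\mathit{env};\ b_1.(u_1,v_1);\ldots;b_l.(u_l,v_l)~\tin~\lambda d.d,\\
 s={}&\tletr~\mathit{env};\ b_1.(c_1,c_2);\ldots;b_k.(c_k,c_1);\
      b_{k+1}.Z_{k+1};\ldots;b_l.Z_l~\tin~\lambda d.d.
\end{align*}
Suppose $s\mu\sim t$. By Lemma~\ref{lem:dec}, there is a $\pi$ such that each of
$(c_1,c_2),\ldots,(c_k,c_1)$ is the right-hand side of a binding of
$\pi\cdot t$. So $\pi^{-1}(c_1),\ldots,\pi^{-1}(c_k)$ is a cycle through $k$
distinct vertices.

Conversely, let $w_1,\ldots,w_k$ be a Hamiltonian cycle. Let $\pi$ map $w_i$ to
$c_i$ and permute $b_1,\ldots,b_l$ so that the binder of the $i$-th edge of the
cycle becomes $b_i$. For $j>k$, let $Z_j\mu$ be the right-hand side of $b_j$ in
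$\pi\cdot t$. Then $s\mu$ is $\pi\cdot t$ with its bindings reordered. Since $t$
has no free atoms, $s\mu\sim t$ by (A1) and (A4). \qed
\end{proof}

\begin{theorem}\label{thm:npc}
Nominal letrec unification and nominal letrec matching are NP-complete.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:np} and~\ref{thm:hard}. \qed
\end{proof}

\section{Conclusion and Future Research}

Every solution of a nominal letrec unification problem is covered by a unifier
that assigns permuted subexpressions of the input and is justified by a
derivation of polynomial length. This gives the algorithm and all its bounds.
\cert\ guesses more than \letrecunify, which branches only on the
correspondence of bindings and remains the natural basis for an implementation.
It would be interesting to see whether short derivations also simplify the
treatment of the extensions by atom variables and environment variables in
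\cite{SKLVK22}.

\end{document}
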